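# Coverage for misspecified Gaussian processes from a single Bayes update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Neiswanger and Ramdas that thresholding the prior-posterior-ratio of a Gaussian process (GP) gives a confidence sequence for an unknown function, however wrong the prior and however adaptive the queries. The usual proofs stop a martingale, or compare two laws on data sequences at a first crossing time. We show that these constructions can be dropped. After one observation, what remains of the procedure is another instance of the same procedure, with a new prior and a new error level. The new level averages to the old one, so the theorem follows by induction. The proof is self-contained and gives the full statement, using Bayes' rule for one datapoint and one integral over the real line.

## 1 Introduction

Bayesian optimization (BO) chooses where to evaluate an unknown function $f^*$ by consulting a GP posterior, whose uncertainty bands can be badly wrong when the prior is. Neiswanger and Ramdas (2021, Proposition 1) proved that the same posterior can be converted into sets $C_t$ satisfying $\Pr(\exists t: f^*\notin C_t)\le\alpha$. Their guarantee holds for

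- every working prior,
- every adaptive rule for choosing queries, and
- every error level $\alpha$.

This generality makes the statement a good induction hypothesis, because observing one datapoint changes only these three things. **This note proves the theorem by restarting it after the first observation.** No martingale, stopping time, maximal inequality or joint density of the data is needed. The theorem is theirs, and first-step induction is a classical device. Our contribution is to notice that here a single Bayes update does the work of both their martingale lemma and Ville's inequality.

**Outline.** Table 1 summarizes the idea. Section 2 fixes the model. Section 3 gives the proof and compares it with earlier ones. Section 4 treats three variations, and Section 5 discusses related work.

| | At the start | After seeing $Y_1=y$ |
|---|---|---|
| Prior | $\pi$ | the posterior $\pi_y$ |
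| Error level | $\alpha$ | $\alpha\,q(y)/p(y)$ |
| Times left to check | $n+1$ | $n$ |

*Table 1: The restart. Here $p$ is the true density of $Y_1$ and $q$ is the density predicted by the prior. The new level has mean $\alpha\int q=\alpha$, however poor the prediction is.*

## 2 Mathematical background

**Observations and queries.** Fix a measurable function $f^*:\mathcal X\to\mathbb R$ in an arbitrary class $\mathcal F$. The domain $\mathcal X$ may be $\mathbb R^d$ or any other measurable space. We observe

$$
X_t=a_t(Y_1,\dots,Y_{t-1}),\qquad Y_t=f^*(X_t)+\epsilon_t,\qquad t=1,2,\dots \tag{1}
$$

The $\epsilon_t$ are independent $\mathcal N(0,\eta^2)$ variables with $\eta>0$, and $\phi$ denotes their density. The *query rule* $(a_t)_{t\ge1}$ is any sequence of measurable maps, such as those obtained by minimizing an acquisition function. Earlier queries need not appear as arguments, since they are themselves functions of earlier responses. In particular $X_1$ is nonrandom. Section 4 allows randomized rules.

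**Working priors.** The likelihood of a function $g$ is $\mathcal L_t(g):=\prod_{i=1}^t\phi(Y_i-g(X_i))$. A *working prior* is any probability distribution $\pi$ on functions $g:\mathcal X\to\mathbb R$, and it need have no relation to $f^*$. We ask only for the measurability that makes the theorem meaningful: each map $g\mapsto g(x)$ is measurable, and each $\int\mathcal L_t(g)\,\pi(dg)$ is a measurable function of the data. Every GP with measurable mean and kernel qualifies.

**The confidence sets.** Following Neiswanger and Ramdas, define the prior-posterior-ratio, in its mixture form, and the associated sets by

$$
R_t(f):=\int\frac{\mathcal L_t(g)}{\mathcal L_t(f)}\,\pi(dg),\qquad
C_t:=\Big\{f\in\mathcal F: R_t(f)<\frac1\alpha\Big\}. \tag{2}
$$

We abbreviate $R_t(f^*)$ to $R_t$. Thus $R_0=1$, and $f^*\notin C_t$ exactly when $\alpha R_t\ge1$.

## 3 Deriving coverage from one observation

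### 3.1 Restarting the prior-posterior-ratio

The true density of $Y_1$, its predicted density, and the posterior after seeing $Y_1=y$ are

$$
p(y):=\phi(y-f^*(X_1)),\qquad
q(y):=\int\phi(y-g(X_1))\,\pi(dg),\qquad
\pi_y(dg):=\frac{\phi(y-g(X_1))}{q(y)}\,\pi(dg).
$$

As an average of translates of $\phi$, the function $q$ is positive, finite, and integrates to one. For a GP prior it is just a normal density.

**Lemma 1.** *Given $Y_1=y$, the later data $(X_2,Y_2),(X_3,Y_3),\dots$ again follow model (1). If $R'_t$ denotes the ratio at $f^*$ computed from the first $t$ of these with prior $\pi_y$, then*

$$
R_{t+1}=\frac{q(y)}{p(y)}\,R'_t\qquad\text{for all }t\ge0.
$$

**Proof.** The later queries follow the rule $a_{t+1}(y,\cdot)$, and the noises $\epsilon_2,\epsilon_3,\dots$ are independent of $Y_1$. For the identity, separate the first factor in (2):

$$
R_{t+1}=\int\prod_{i=2}^{t+1}\frac{\phi(Y_i-g(X_i))}{\phi(Y_i-f^*(X_i))}\;
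\underbrace{\frac{\phi(y-g(X_1))}{p(y)}\,\pi(dg)}_{=\,\frac{q(y)}{p(y)}\,\pi_y(dg)}.\qquad\blacksquare
$$

The posterior $\pi_y$ is itself a working prior. Its marginal likelihoods are those of $\pi$ with the first datapoint held fixed, divided by $q(y)$, so they are measurable.

### 3.2 Averaging the error level

**Proposition 2 (Neiswanger and Ramdas, 2021).** *Let $f^*\in\mathcal F$ generate data by (1). For every query rule, every working prior and every $\alpha\in(0,1)$,*

$$
\Pr(\exists t\in\mathbb N: f^*\notin C_t)\le\alpha .
$$

*Consequently, $\Pr(f^*\notin C_\tau)\le\alpha$ for every data-dependent time $\tau$.*

**Proof.** We show by induction on $n$ that, for all query rules, all working priors and all $\alpha>0$,

$$
\Pr(\alpha R_t\ge1\text{ for some }0\le t<n)\le\alpha. \tag{3}
$$

For $n=0$ the event is empty. Assume (3) for $n$, and consider the event for $n+1$. There is nothing to prove if $\alpha\ge1$, so let $\alpha<1$. Then $\alpha R_0<1$, and time zero does not contribute. By Lemma 1, given $Y_1=y$, the event says that

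$$
\frac{\alpha\,q(y)}{p(y)}\,R'_t\ge1\quad\text{for some }0\le t<n.
$$

This is the event in (3) for the later data, with prior $\pi_y$ and level $\alpha q(y)/p(y)$, so its probability is at most that level. Averaging over $Y_1$ gives the bound

$$
\int\frac{\alpha\,q(y)}{p(y)}\,p(y)\,dy=\alpha\int q(y)\,dy=\alpha,
$$

which completes the induction. As $n\to\infty$, the events in (3) increase to $\{\exists t: f^*\notin C_t\}$, and this event contains $\{f^*\notin C_\tau\}$. $\blacksquare$

The last inclusion also covers $\tau=\infty$ under the usual convention $C_\infty:=\liminf_t C_t$.

This argument should be compared with the two short proofs already available.

*The martingale proof* is that of Neiswanger and Ramdas, and is also the one given by Kirschner et al. (2025) for general likelihoods. It first shows that $R_t$ is a martingale, by exchanging a conditional expectation with the integral over functions. It then invokes Ville's (1939) inequality, which supplies all of the uniformity in time. The standard proof of that inequality introduces the first crossing time, applies the optional stopping theorem and Markov's inequality, and passes to a limit (Ramdas and Manole, 2023, Section 4). Of these four steps, only the limit remains above. The martingale lemma shrinks to the statement $\int q=1$ at one nonrandom query.

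*The change-of-measure proof* goes back to Wald (1947) and Robbins (1970), and is the simplest earlier proof that we know. In the present setting, one forms the law $P_g$ of the whole adaptive experiment under each $g$ and mixes these into a law $Q$. One then checks that the first $t$ responses have density $\mathcal L_t(f^*)$ under $P_{f^*}$ and $\int\mathcal L_t(g)\,\pi(dg)$ under $Q$. Finally, one splits the error event into the disjoint events $A_t$ that the first error occurs at time $t$, and sums the inequalities $P_{f^*}(A_t)\le\alpha Q(A_t)$. That last step is as short as our induction, so the saving lies in what precedes it. We build no second law on sequences, identify no joint densities, and do not partition the error event. Adaptivity requires no calculation at all, because the only query we ever examine is the first.

## 4 Practical considerations

Three variations that appear in the simulations of Neiswanger and Ramdas need little extra work. None of them is used in Section 3.

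**Randomized queries.** Suppose the rule also depends measurably on a random seed that is independent of the noise, as when queries are drawn uniformly from an interval. Proposition 2 applies for each value of the seed, and averaging preserves the bound.

**Misspecified noise.** Keep the Gaussian working likelihood, but let the true noises be i.i.d. with $\mathbb E e^{\lambda\epsilon_1}\le e^{\lambda^2\eta^2/2}$ for all real $\lambda$. This includes Gaussian noise whose variance has been overestimated. Lemma 1 is unchanged, and the induction needs only $\mathbb E[q(Y_1)/p(Y_1)]\le1$. With $\lambda_g:=(g(X_1)-f^*(X_1))/\eta^2$, Tonelli's theorem gives

$$
\mathbb E\,\frac{q(Y_1)}{p(Y_1)}=\int\mathbb E\,e^{\lambda_g\epsilon_1-\lambda_g^2\eta^2/2}\,\pi(dg)\le1 .
$$

So Proposition 2 still holds. Such sub-Gaussian extensions are known from supermartingale arguments (Flynn and Reeb, 2024; Kirschner et al., 2025).

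**Powered ratios.** For $\beta\in(0,1)$, the condition $R_t(f)^\beta<1/\alpha$ is the condition in (2) at level $\alpha^{1/\beta}$. Under either noise assumption above, the powered sets therefore err with probability at most $\alpha^{1/\beta}\le\alpha$.

## 5 Discussion

Confidence sequences originate with Darling and Robbins (1967), and their construction from mixtures of likelihood ratios is developed in Robbins (1970). The prior-posterior formulation is due to Waudby-Smith and Ramdas (2020) and Neiswanger and Ramdas (2021).

Both ingredients of our proof have precedents. Bounding the chance of reaching a goal by induction on the number of remaining plays is a basic method of gambling theory (Dubins and Savage, 1965). It can be used to prove Ville's inequality itself, and we claim no new maximal inequality. Treating $\alpha q(y)/p(y)$ as the level available to the rest of the experiment is an instance of the conditional error principle for adaptive trials (Müller and Schäfer, 2004). Koning and van Meer (2025) and Brannath and Fischer (2026) connect that principle to anytime-valid testing, and are the closest in spirit to this note. The identity in Lemma 1 is the familiar chain rule for marginal likelihoods, which Kirschner et al. (2025) use to equate prior mixing with sequential mixing. We have not seen these ingredients combined into a proof of Proposition 2.

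We note two limits of the argument.

- **Slack.** The proof bounds the error probability but does not evaluate it. De la Peña et al. (2026) give an exact account of the gap in Ville's inequality, using a stopped telescoping sum.
- **Regularization.** The experiments of Neiswanger and Ramdas modify the ratio by widening the prior in its numerator. Their proposition, and hence our proof, concerns the unmodified sets (2).
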